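\documentclass[paper=a4,DIV13,captions=tableabove]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\lh}{\abs{\ln h}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Sharp Worst-Case Finite Element Error Estimates for Optimal Control Problems with
Clustered Tracking Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\minisec{Abstract}
We study a Poisson control problem with control bounds $a<0<b$ whose cost functional tracks the
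state at $N$ points. The domain is a convex polygon or polyhedron, and the state is approximated by
linear elements on quasi-uniform meshes. We determine the worst-case $L^2$ error of the control,
where for each mesh the worst case is taken over all targets in a fixed ball and all positions of
the points in a fixed interior subdomain. For variational discretization and for post-processing,
its order depends on $N$. In three dimensions it is exactly $h^{3/2}$, $h^{7/6}$, and $h$ for one,
two, and three points, on every mesh family. For four or more points it is at most $h\lh^{1/2}$.
This bound is attained, also by cellwise constant controls, on the regular refinements of a suitable
coarse mesh. In two dimensions, where almost second order is known for fixed data, the worst-case
order is $h/\lh$ for one point and $h$ for more.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
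\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This paper determines the accuracy that finite elements can guarantee for pointwise tracking when
nothing is assumed about the distances between the tracking points. The problem reads
\begin{subequations}\label{eq:problem}
\begin{equation}
  \text{Minimize }\ \frac12\sum_{i=1}^N(u(x_i)-\xi_i)^2+\frac\alpha2\norm{q}_{L^2(\Om)}^2
\end{equation}
subject to
\begin{equation}
  -\Delta u=q\ \text{ in }\Om,\qquad u=0\ \text{ on }\partial\Om,\qquad
  a\le q\le b\ \text{ a.e.\ in }\Om.
\end{equation}
\end{subequations}
We fix a bounded convex polygon or polyhedron $\Om\subset\R^d$, $d\in\{2,3\}$, real numbers
$\alpha>0$ and $a<0<b$, and a nonempty open set $\Om_0\Subset\Om$. The data are called
\emph{admissible} if $x_1,\dots,x_N$ are distinct points of $\Om_0$ and $\xi\in\R^N$ satisfies
$\abs{\xi}\le1$.

Behringer, Meidner, and Vexler~\cite{BMV} improved the earlier estimates of~\cite{AOS,BDE,CGY} by
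exploiting that the control bounds cut off the singularities of the adjoint state. For linear
elements on quasi-uniform meshes, they bound the control error by $Ch\lh$ for $d=2,3$. For $d=2$ they
reach $Ch^2\lh^2$ with variational discretization and, under an assumption on the active set, with
post-processing. They ask whether the three-dimensional result can be improved in the same way.
Extensions to semilinear and bilinear problems are given in~\cite{AFO,OQS}. The three-dimensional
bound in the recent paper~\cite{OQS} is still $h\lh$.

The two estimates of~\cite{BMV} are of different kinds. For variational discretization, the proof of
the first gives one constant for all admissible data. The second needs, around each $x_i$ with
nonzero residual $u(x_i)-\xi_i$, a ball on which a control bound is active. This ball shrinks when
the residual is small, or when a point with a residual of the opposite sign is near. The second
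estimate therefore gives no guarantee for a cluster of measurement points that the mesh does not
resolve.

We show how far estimates of the first kind can be improved. With the optimal control $\bar q$ and
its approximation $\bar q_h$, let
\begin{equation}\label{eq:E}
  E_N(h)=\sup\bigl\{\norm{\bar q-\bar q_h}_{L^2(\Om)} : \text{admissible data with $N$ points}\bigr\}.
\end{equation}
A superscript $v$, $c$, or $p$ indicates which of the three control discretizations below is used.
It turns out that the order of $E_N(h)$ depends on the number of points, see Table~\ref{tab}.

\begin{table}[htb]
  \centering
  \caption{Orders of $E^v_N(h)$. The first two rows follow from the proofs in~\cite{BDE,BMV}. The
  last two rows also hold for $E_N^p(h)$. They are sharp on every quasi-uniform family, except for
  the starred entry, which is sharp on suitable families.}\label{tab}
  \begin{tabular}{llcccc}
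    \toprule
    && $N=1$ & $N=2$ & $N=3$ & $N\ge4$\\
    \midrule
    Known upper bounds & $d=2$ & $h$ & $h$ & $h$ & $h$\\
                       & $d=3$ & $h\lh$ & $h\lh$ & $h\lh$ & $h\lh$\\
    \midrule
    Sharp orders $\omega_N(h)$ & $d=2$ & $h/\lh$ & $h$ & $h$ & $h$\\
                       & $d=3$ & $h^{3/2}$ & $h^{7/6}$ & $h$ & $h\lh^{1/2}$ $(*)$\\
    \bottomrule
  \end{tabular}
\end{table}

\begin{itemize}
  \item \emph{Variational discretization}~\cite{Hinze}: We prove $E^v_N(h)\le C\omega_N(h)$ with
    $\omega_N$ from Table~\ref{tab}, see Theorem~\ref{thm:upper}. If $d=2$ or $N\le3$, a matching
    lower bound holds on every quasi-uniform family, see Theorem~\ref{thm:lower}. If $d=3$ and
    $N\ge4$, the order depends on the mesh. It is $h$ on uniform Kuhn meshes, and $h\lh^{1/2}$ on
    Kuhn meshes whose step size doubles across two planes that meet in $\Om_0$, see
    Theorem~\ref{thm:log}. Meshes with the latter local structure exist for every $\Om$ and $\Om_0$.
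  \item \emph{Cellwise constant discretization:} The order of $E_N^c(h)$ is exactly $h$ if $d=2$ or
    $N\le3$. Otherwise, the statements on $E_N^v(h)$ carry over. Hence, for a constant that is
    uniform in the data, the power of the logarithm in the three-dimensional estimates
    of~\cite{BMV} can be halved, and from four points on it cannot be reduced further.
  \item \emph{Post-processing}~\cite{MR}: All statements on $E_N^v(h)$ hold for $E^p_N(h)$, without
    any assumption on the active set.
\end{itemize}

The three-dimensional exponents have a simple origin. At distance $r$ from a cluster, the error of
the adjoint state is about $h^2r^{-3}$, which is of order one at $r=h^{2/3}$. For one point, the
control bounds hide this error. The potential of two opposite charges changes sign, and this exposes
the error on a slab of volume $h\cdot h^{4/3}$. Three charges can expose it on a ball of volume $h^2$.
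Four charges have a negligible far field even if they are many cells apart, so they can pick up a
logarithmic defect of the mesh. The main work for the upper bounds is to show that no configuration
of two or three points does worse than these.

The data in our lower bounds depend on $h$. The results thus do not contradict the second order
estimates of~\cite{BMV}, and they do not decide the asymptotic order for one fixed set of data in
three dimensions. They show that no second order estimate holds with a constant that is uniform over
the admissible data, in either dimension and on any quasi-uniform family.

The paper is organized as follows. Sections~\ref{sec:cont} and~\ref{sec:disc} express the continuous
and discrete solutions through their residuals. Section~\ref{sec:aux} bounds the oscillation of a
local finite element error. Section~\ref{sec:green} relates the error of a sum of Green's functions
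to the local size of this sum. The upper bounds are proved in Section~\ref{sec:upper} and the lower
bounds in Section~\ref{sec:lower}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Continuous Problem}\label{sec:cont}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Constants $C,c>0$ may depend on $\Om$, $\Om_0$, $\alpha$, $a$, $b$, $N$, and the mesh family, but
not on $h$ or on the admissible data. All estimates are meant for $h\le h_0$, where $h_0$ has the same
dependence. We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2(\Om)$,
$\norm{\cdot}_1$ for the norm of $L^1(\Om)$, and $[v]_B=\abs{B}^{-1/2}\norm{v}_{L^2(B)}$.

Let $\rho_0=\dist(\Om_0,\partial\Om)$. The Green's function of $\Om$ is $G(x,y)=\Phi(x-y)-H(x,y)$,
where $\Phi$ is the fundamental solution of $-\Delta$. For $\dist(y,\partial\Om)\ge\rho_0/2$, the
harmonic function $H(\cdot,y)$ is uniformly bounded in $L^\infty(\Om)$ and, by convexity, in
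$H^2(\Om)$. If also $\dist(x,\partial\Om)\ge\rho_0/4$, then every derivative of $H$ in $x$ and $y$ is
uniformly bounded.

We put $g_i=G(\cdot,x_i)$. The solution operator $S\colon L^2(\Om)\to H^2(\Om)\cap H^1_0(\Om)$ of the
state equation satisfies $Sq(x_i)=(q,g_i)$. In both dimensions $0\le g_i\le C\abs{x-x_i}^{-d/3}$.
Splitting the integral at $\abs{x-x_i}^{d/2}=\norm{v}_1/\norm{v}$ therefore gives
\begin{equation}\label{eq:interp}
  \abs{(v,g_i)}\le C\norm{v}_1^{1/3}\norm{v}^{2/3}\qquad\forall v\in L^2(\Om).
\end{equation}
For $\mu\in\R^N$ and $t\in\R$, define
\[
  z^\mu=\sum_{i=1}^N\mu_ig_i,\qquad p(t)=\min\bigl(b,\max(a,-t/\alpha)\bigr),\qquad
  F(\mu)_i=(p(z^\mu),g_i)-\mu_i .
\]
The function $p$ is bounded, Lipschitz continuous, and nonincreasing, and $p(t)=-t/\alpha$ near
$t=0$. Its monotonicity implies
\begin{equation}\label{eq:mono}
  (F(\mu)-F(\nu))\cdot(\mu-\nu)\le-\abs{\mu-\nu}^2 .
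\end{equation}

\begin{lemma}\label{lem:residual}
  For admissible data, the solution of~\eqref{eq:problem} is $\bar q=p(z^\mu)$, where $\mu$ is the
  unique solution of $F(\mu)=\xi$, and $\abs\mu\le C$. Conversely, there is $t_0>0$ such that, for
  any distinct points in $\Om_0$, every $\mu$ with $\abs\mu\le t_0$ arises from an admissible $\xi$.
\end{lemma}
\begin{proof}
  By~\cite[Section~2]{BMV}, optimality is equivalent to $\bar q=p(z^\mu)$ with
  $\mu_i=S\bar q(x_i)-\xi_i$. This is the equation $F(\mu)=\xi$. Uniqueness follows
  from~\eqref{eq:mono}, and $\abs\mu\le C$ from the boundedness of $p$. Since $p(0)=0$, we have
  $\abs{F(\mu)}\le C\abs\mu$, which proves the converse.
\end{proof}

From now on, $\mu$ denotes this \emph{residual}. The next lemma is the usual truncation estimate,
cf.~\cite{CMV}.

\begin{lemma}\label{lem:trunc}
  For $\gamma\in\R$ and $t>0$, we have
  $\int_{\{\abs{z^\mu-\gamma}\le t\}}\abs{\nabla z^\mu}^2\,dx\le Ct\abs\mu$. In particular,
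  $\norm{\nabla\bar q}\le C\abs\mu^{1/2}$.
\end{lemma}
\begin{proof}
  Let $P$ be the projection onto $[\gamma-t,\gamma+t]$ and $v=P(z^\mu)-P(0)$. Then $v\in H_0^1(\Om)$,
  $\abs v\le2t$, and $v$ is constant near every $x_i$ with $\mu_i\ne0$. The integral equals
  $(\nabla z^\mu,\nabla v)=\sum_i\mu_iv(x_i)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discrete Problem}\label{sec:disc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We consider a quasi-uniform family of conforming simplicial meshes of $\Om$. Thus each cell has
diameter at most $h$ and contains a ball of radius $c_0h$. Let $V_h\subset H^1_0(\Om)$ be the space of
continuous piecewise linear functions, $i_h$ the nodal interpolant, and $\pi_h$ the $L^2$ projection
onto cellwise constants. The functions $S_hq,\,g_{h,i}\in V_h$ are defined by
\[
  (\nabla S_hq,\nabla\varphi_h)=(q,\varphi_h),\qquad
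  (\nabla g_{h,i},\nabla\varphi_h)=\varphi_h(x_i)\qquad\forall\varphi_h\in V_h,
\]
and $z_h^\mu=\sum_i\mu_ig_{h,i}$. The errors $e_i=g_i-g_{h,i}$ satisfy $(e_i,f)=(Sf-S_hf)(x_i)$. By
the standard maximum norm estimate and by~\cite[Lemma~4.4]{BMV}, the norm
$\norm{Sf-S_hf}_{L^\infty(\Om_0)}$ is bounded by $Ch^{2-d/2}\norm f$ and by
$Ch^2\lh^2\norm{f}_{L^\infty(\Om)}$. Hence, uniformly for $x_i\in\Om_0$,
\begin{equation}\label{eq:known}
  \norm{e_i}\le Ch^{2-d/2},\qquad\norm{e_i}_1\le C\lambda_h,\qquad\text{where }\lambda_h=h^2\lh^2 .
\end{equation}

Replacing $S$ by $S_h$ in~\eqref{eq:problem} gives the variational discretization, with solution
$\bar q_h^v$. Restricting the controls in addition to cellwise constants gives $\bar q_h^c$. The
discrete optimality conditions in~\cite[Section~3]{BMV} state that
\[
  \bar q_h^v=p(z_h^{\mu^v}),\qquad\bar q^c_h=p(\pi_hz_h^{\mu^c}),\qquad F_v(\mu^v)=F_c(\mu^c)=\xi,
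\]
where
\[
  F_v(\nu)_i=(p(z_h^\nu),g_{h,i})-\nu_i,\qquad F_c(\nu)_i=(p(\pi_hz_h^\nu),g_{h,i})-\nu_i .
\]
The post-processed control is $\bar q_h^p=p(z_h^{\mu^c})$. These three controls define $E_N^v$,
$E_N^c$, and $E_N^p$ by~\eqref{eq:E}.

\begin{lemma}\label{lem:stab}
  We have
  \begin{align*}
    \norm{\bar q_h^v-p(z_h^\mu)}&\le C\abs{F_v(\mu)-F(\mu)},\\
    \norm{\bar q_h^p-p(z_h^\mu)}+\norm{\bar q_h^c-p(\pi_hz_h^\mu)}&\le C\abs{F_c(\mu)-F(\mu)}.
  \end{align*}
\end{lemma}
\begin{proof}
  Both $F_v$ and $F_c$ satisfy~\eqref{eq:mono}. For $F_c$, note that $g_{h,i}$ may be replaced by
  $\pi_hg_{h,i}$. Thus $\abs{\mu-\mu^v}\le\abs{F_v(\mu)-F_v(\mu^v)}=\abs{F_v(\mu)-F(\mu)}$, and
  likewise for $\mu^c$. It remains to use that $p$ is Lipschitz continuous and $\norm{g_{h,i}}\le C$.
\end{proof}

\begin{lemma}\label{lem:median}
  We have $\norm{\bar q-\bar q_h^c}\le C\bigl(h+\norm{\bar q-\bar q_h^p}\bigr)$.
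\end{lemma}
\begin{proof}
  On a cell $K$, the function $v=z_h^{\mu^c}$ is affine and $\pi_hv$ is its value at the centroid. So
  each of the sets $\{v\le\pi_hv\}$ and $\{v\ge\pi_hv\}$ fills a fixed fraction of $K$. Given
  $\gamma\in\R$, monotonicity of $p$ shows that $\abs{p(v)-\gamma}\ge\abs{p(\pi_hv)-\gamma}$ on one
  of them. With $\gamma=\pi_h\bar q|_K$, we obtain
  $\norm{\bar q_h^c-\pi_h\bar q}\le C\norm{\bar q_h^p-\pi_h\bar q}$. Finally,
  $\norm{\bar q-\pi_h\bar q}\le Ch$ by Lemma~\ref{lem:trunc}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Local Error Analysis for an Auxiliary Equation}\label{sec:aux}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We need to know how the logarithm in a pointwise error builds up with the distance between two points.
Let $\ell(t)=\ln(1+t)$. By concavity,
\begin{equation}\label{eq:ell}
  \beta\ell(t)\le\ell(\beta t)\quad\text{for }0\le\beta\le1,\qquad
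  \ell(\beta t)\le\beta\ell(t)\quad\text{for }\beta\ge1 .
\end{equation}
In this section, $B_R=B_R(y_0)\subset\Om$ is a ball with $R\ge4h$. We are given
$w\in W^{2,\infty}(B_R)$ with $\abs{\nabla^2w}\le M$ and $w_h\in V_h$ such that $e=w-w_h$ satisfies
\begin{equation}\label{eq:galerkin}
  (\nabla e,\nabla\varphi_h)=0\qquad\text{for all $\varphi_h\in V_h$ supported in $B_R$}.
\end{equation}
We abbreviate $A=h^2M+[e]_{B_R}$.

\begin{prop}\label{prop:energy}
  There is $\kappa_0\ge1$ such that for $B_{4\rho}(y)\subset B_R$ with $\rho\ge\kappa_0h$ and all
  $\gamma\in\R$,
  \[
    [\nabla e]_{B_{3\rho}(y)}\le C\bigl(hM+\rho^{-1}[e-\gamma]_{B_{4\rho}(y)}\bigr).
  \]
\end{prop}
\begin{proof}
  This is the local energy estimate of~\cite{NS}, see also~\cite[Theorem~3.4]{DGS}. It is applied to
  $w-\gamma$ and $w_h$, with the nodal interpolant in the approximation term.
\end{proof}

In the next lemma, \eqref{eq:point} is the interior estimate of Schatz and Wahlbin~\cite{SW}.
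Estimates without logarithm in norms slightly weaker than the maximum norm, such as~\eqref{eq:bmo}, go
back to Dur\'an~\cite{D87,D88}. We derive the local forms that we need by a Campanato iteration.

\begin{lemma}\label{lem:local}
  For $y,y'\in B_{R/2}(y_0)$ and $h\le\rho\le R/2$, we have
  \begin{align}
    \inf_{\gamma\in\R}[e-\gamma]_{B_\rho(y)}&\le CA,\label{eq:bmo}\\
    \abs{e(y)}&\le Ch^2M\,\ell(R/h)+C[e]_{B_R},\label{eq:point}\\
    \abs{e(y)-e(y')}&\le CA\,\ell(\abs{y-y'}/h).\label{eq:diff}
  \end{align}
\end{lemma}
\begin{proof}
  Let $\osc(\rho)$ be the left-hand side of~\eqref{eq:bmo}. Suppose first that
  $\kappa_0h\le\rho\le R/8$, and let $\chi\in C_c^\infty(B_{2\rho}(y))$ be a standard cutoff function
  with $\chi=1$ on $B_\rho(y)$. For $f\in L^2(B_\rho(y))$, extended by zero, let
  $\varphi_f\in H_0^1(B_{2\rho}(y))$ solve $-\Delta\varphi_f=f$, and put $\psi_f=\chi\varphi_f$. Then
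  $\norm{\nabla^2\psi_f}\le C\norm f$, and~\eqref{eq:galerkin} gives
  \[
    \abs{(\nabla e,\nabla\psi_f)}=\abs{(\nabla e,\nabla(\psi_f-i_h\psi_f))}
    \le Ch\norm{\nabla e}_{L^2(B_{3\rho}(y))}\norm f .
  \]
  Hence $(\nabla e,\nabla\psi_f)=(v,f)$ for a function $v$ with
  $[v]_{B_\rho(y)}\le Ch[\nabla e]_{B_{3\rho}(y)}$. If $f=-\Delta\varphi$ with
  $\varphi\in C_c^\infty(B_\rho(y))$, then $\psi_f=\varphi$. So $e-v$ is harmonic in $B_\rho(y)$. The
  interior gradient estimate for $e-v$ and Proposition~\ref{prop:energy} yield, for $\theta\le1/2$,
  \[
    \osc(\theta\rho)\le C\theta\osc(4\rho)+C\theta^{-d/2}\Bigl(h^2M+\frac h\rho\osc(4\rho)\Bigr).
  \]
  We fix $\theta$ small and then $\kappa_1\ge\kappa_0$ large, so that
  $\osc(\theta\rho)\le\frac12\osc(4\rho)+Ch^2M$ for $\kappa_1h\le\rho\le R/8$. We iterate this,
  starting from $\osc(R/2)\le C[e]_{B_R}$. The remaining radii are covered by
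  $\osc(\rho')\le(\rho/\rho')^{d/2}\osc(\rho)$ for $\rho'\le\rho$. With some $\vartheta>0$, we get
  \begin{equation}\label{eq:campanato}
    \osc(\rho)\le Ch^2M+C(\rho/R)^\vartheta[e]_{B_R}\qquad\text{for }h\le\rho\le R/2 .
  \end{equation}
  This proves~\eqref{eq:bmo}.

  Let $\bar e_\rho(y)$ be the mean of $e$ over $B_\rho(y)$. On a cell $K\ni y$, we replace $w$ by its
  affine Taylor polynomial and use an inverse estimate to find
  \begin{equation}\label{eq:inverse}
    \norm{e-\bar e_{2h}(y)}_{L^\infty(K)}+h\norm{\nabla e}_{L^\infty(K)}
    \le C\bigl(h^2M+\osc(2h)\bigr)\le CA .
  \end{equation}
  Since $\abs{\bar e_{\rho'}(y)-\bar e_\rho(y)}\le C\osc(\rho)$ for $\rho/2\le\rho'\le\rho$, summing
  \eqref{eq:campanato} over dyadic radii gives
  \begin{equation}\label{eq:chain}
    \abs{e(y)-\bar e_\rho(y)}\le Ch^2M\,\ell(\rho/h)+C[e]_{B_R}\qquad\text{for }h\le\rho\le R/2.
  \end{equation}
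  The choice $\rho=R/2$ proves~\eqref{eq:point}. Let $\delta=\abs{y-y'}$. Then~\eqref{eq:diff} follows
  from~\eqref{eq:inverse} if $\delta\le h$, and from~\eqref{eq:point} if $\delta\ge R/4$. Otherwise it
  follows from~\eqref{eq:chain} and $\abs{\bar e_\delta(y')-\bar e_{2\delta}(y)}\le C\osc(2\delta)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Estimates for Sums of Continuous and Discrete Green's Functions}\label{sec:green}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We write $\delta_{ij}=\abs{x_i-x_j}$, $r_i=\abs{x-x_i}$, and $r=r(x)=\min_ir_i$.

\begin{lemma}\label{lem:green}
  For $8h\le\rho\le\rho_0$, we have
  \begin{equation}\label{eq:far}
    \norm{e_i}_{L^2(\Om\setminus B_\rho(x_i))}\le Ch^2\rho^{-d/2}\ell(\rho/h).
  \end{equation}
  Further, there is $\kappa\ge1$ such that for $\kappa h\le r(x)\le\rho_0/2$ and $r_i\le r_j$,
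  \begin{equation}\label{eq:greenpoint}
    \abs{e_i(x)}\le Ch^2r_i^{-d}\ell(r_i/h),\qquad
    \abs{e_i(x)-e_j(x)}\le Ch^2r_i^{-d}\ell(\delta_{ij}/h).
  \end{equation}
\end{lemma}
\begin{proof}
  Let $f\in L^2(\Om)$ vanish on $B_\rho(x_i)$, and put $w=Sf$, $w_h=S_hf$. Then $w$ is harmonic in
  $B_\rho(x_i)$, $\norm{\nabla^2w}\le C\norm f$, and $\norm{w-w_h}\le Ch^2\norm f$. Hence
  Lemma~\ref{lem:local} applies on $B_{\rho/2}(x_i)$, and on this ball
  \begin{equation}\label{eq:dual}
    \abs{\nabla^kw}\le C\rho^{2-k-d/2}\norm f\quad(k=2,3,4),\qquad A\le Ch^2\rho^{-d/2}\norm f .
  \end{equation}
  Since $(e_j,f)=(w-w_h)(x_j)$, estimate~\eqref{eq:point} gives~\eqref{eq:far}, and~\eqref{eq:diff}
  gives
  \begin{equation}\label{eq:fardiff}
    \norm{e_i-e_j}_{L^2(\Om\setminus B_\rho(x_i))}\le Ch^2\rho^{-d/2}\ell(\delta_{ij}/h)
    \qquad\text{if }\delta_{ij}<\rho/4 .
  \end{equation}

  Now let $\theta=\rho_0/(2\operatorname{diam}\Om)\le1/4$, $\kappa=8/\theta$, and $\rho=\theta r_i$.
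  Then $B_\rho(x)\subset\Om\setminus B_\rho(x_i)$. On $B_{\rho/2}(x)$, we apply~\eqref{eq:point} to
  $w=g_i$, $w_h=g_{h,i}$ with $M=Cr_i^{-d}$. Together with~\eqref{eq:far}, this proves the first
  estimate in~\eqref{eq:greenpoint}. If $\delta_{ij}<\rho/4$, we do the same for $w=g_i-g_j$ with
  $M=C\delta_{ij}r_i^{-d-1}$. The second estimate then follows from~\eqref{eq:fardiff} and
  $(\delta_{ij}/r_i)\,\ell(r_i/h)\le\ell(\delta_{ij}/h)$. If $\delta_{ij}\ge\rho/4$, it follows from the
  first estimate for $e_i$ and $e_j$, because $\ell(t)/t$ is decreasing.
\end{proof}

For the rest of this section, let $d=3$ and $\mu\ne0$. Then $z^\mu=U/(4\pi)+O(1)$ in $\Om$, where
\[
  U(x)=\sum_{i=1}^N\frac{\mu_i}{\abs{x-x_i}} .
\]
The terms of $U$ may cancel to high order. At a point $x\notin\{x_1,\dots,x_N\}$, we measure what is
left by
\[
  m=m(x)=\sum_{k=0}^{N-1}r^k\abs{\nabla^kU(x)},\qquad\text{where }
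  \abs{\nabla^kU}=\max_{v\in\R^3,\,\abs v=1}\abs{\partial_v^kU}.
\]
Inversion in the sphere $\partial B_r(x)$ leads to the points and charges
\[
  y_i=\frac{r\,(x_i-x)}{r_i^2},\qquad\nu_i=\frac{r}{r_i}\mu_i,\qquad\text{with}\quad
  \abs{y_i}=\frac r{r_i}\le1,\quad\abs{\nu_i}\le C,\quad
  d_{ij}:=\abs{y_i-y_j}=\frac{r\,\delta_{ij}}{r_ir_j}.
\]
Differentiation along complex null vectors turns the derivatives of $U$ into power sums. These can be
handled as in Tur\'an's power sum method~\cite{Turan}.

\begin{lemma}\label{lem:moments}
  At every $x\notin\{x_1,\dots,x_N\}$ and for every $i$, we have
  \[
    \Bigl\lvert\sum_j\nu_j\Bigr\rvert\le rm,\qquad
    \abs{\nu_i}\prod_{j\ne i}d_{ij}\le Crm,\qquad
    r^N\abs{\nabla^NU(x)}\le Cm .
  \]
\end{lemma}
\begin{proof}
  The first estimate holds because $\sum_j\nu_j=rU(x)$. Let $\zeta\in\mathbb C^3$ with $\abs\zeta=1$
  and $\zeta\cdot\zeta=0$, where the dot denotes the bilinear product. Induction on $k$ shows that
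  $(\zeta\cdot\nabla)^kr_j^{-1}=(2k-1)!!\,(\zeta\cdot(x_j-x))^kr_j^{-2k-1}$. Therefore
  \begin{equation}\label{eq:powersum}
    r^{k+1}(\zeta\cdot\nabla)^kU(x)=(2k-1)!!\sum_j\nu_j(\zeta\cdot y_j)^k .
  \end{equation}
  Consequently, $\abs{\sum_j\nu_jP(\zeta\cdot y_j)}\le Crm$ for each polynomial $P$ of degree at most
  $N-1$ whose coefficients are bounded by $2^N$.

  For the second estimate, take $P(t)=\prod_{j\ne i}(t-\zeta\cdot y_j)$. Choose a plane whose normal
  makes an angle of at least $c$ with each of the $N-1$ lines $\R(y_i-y_j)$. If $v,v'$ is an
  orthonormal basis of this plane, then $\zeta=(v+\sqrt{-1}\,v')/\sqrt2$ satisfies
  $\abs{\zeta\cdot(y_i-y_j)}\ge c\,d_{ij}$, and the estimate follows.

  For the third estimate, take $P(t)=t^N-\prod_j(t-\zeta\cdot y_j)$. By~\eqref{eq:powersum} with
  $k=N$, we get $r^N\abs{(\zeta\cdot\nabla)^NU(x)}\le Cm$ for all $\zeta$ as above. The polynomial
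  $v\mapsto(v\cdot\nabla)^NU(x)$ is harmonic and homogeneous of degree $N$. Such a polynomial that
  vanishes at all these $\zeta$ is divisible by the irreducible polynomial $v\cdot v$, and a harmonic
  multiple of $v\cdot v$ is zero. So the maximum over $\zeta$ is a norm on this finite-dimensional
  space, and the estimate follows from the equivalence of norms.
\end{proof}

\begin{lemma}\label{lem:sublevel}
  Let $N\ge2$. There is $\theta\in(0,1/2]$, depending only on $N$, such that for every
  $x\notin\{x_1,\dots,x_N\}$ and $B=B_{\theta r(x)}(x)$, we have $m\le Cm(x)$ on $B$ and
  \[
    \abs{\{y\in B:\abs{U(y)}\le t\}}\le Cr(x)^3\bigl(t/m(x)\bigr)^{1/(N-1)}\qquad\forall t>0 .
  \]
\end{lemma}
\begin{proof}
  By Lemma~\ref{lem:moments}, $m(x)>0$. Freeze $r=r(x)$ and put
  $\tilde m(y)=\sum_{k<N}r^k\abs{\nabla^kU(y)}$. On $B_{r/2}(x)$, this function is comparable to $m$,
  and the third estimate of Lemma~\ref{lem:moments} gives $\abs{\nabla\tilde m}\le C\tilde m/r$. By
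  Gronwall's lemma, $r^k\abs{\nabla^kU}\le Cm(x)$ on $B_{r/2}(x)$ for all $k\le N$.

  There are $k<N$ and a unit vector $v$ with $r^k\abs{\partial_v^kU(x)}\ge m(x)/N$. For small
  $\theta$, it follows that $r^k\abs{\partial_v^kU}\ge m(x)/(2N)$ on $B$. We may assume
  $t<m(x)/(2N)$, since otherwise the claim is trivial. If $k=0$, the set is empty. If $k\ge1$, we use
  the classical sublevel estimate, see~\cite{CCW}: if $\abs{\phi^{(k)}}\ge\beta$ on an interval, then
  $\abs{\{\abs\phi\le t\}}\le C_k(t/\beta)^{1/k}$. On each chord of $B$ parallel to $v$, the set thus
  has length at most $Cr(t/m(x))^{1/k}\le Cr(t/m(x))^{1/(N-1)}$. Fubini's theorem completes the proof.
\end{proof}

The next lemma shows that, for at most three points, a large logarithm in the error forces $m$ to be
large.

\begin{lemma}\label{lem:key}
  For $\kappa h\le r\le\rho_0/2$, we have
  \[
    \abs{(z^\mu-z_h^\mu)(x)}\le C\,\frac{h^2}{r^3}\cdot
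    \begin{cases}
      rm\,\ell(r/h)&\text{if }N=1,\\
      \ell(mr^2/h)&\text{if }N=2,\\
      1+\ell(mr^3/h^2)&\text{if }N=3.
    \end{cases}
  \]
\end{lemma}
\begin{proof}
  Put $\eta=h/r$ and $f_i=r_ie_i(x)$. We claim that
  \begin{equation}\label{eq:f}
    \abs{f_i}\le C\eta^2\ell(\abs{y_i}/\eta),\qquad\abs{f_i-f_j}\le C\eta^2\ell(d_{ij}/\eta).
  \end{equation}
  By~\eqref{eq:greenpoint}, $\abs{f_i}\le C\eta^2\abs{y_i}^2\ell(1/(\eta\abs{y_i}))$,
  and~\eqref{eq:ell} gives the first bound. For the second, let $r_i\le r_j$. If $r_j>2r_i$, then
  $\abs{y_j}\le\abs{y_i}\le2d_{ij}$, and the first bound suffices. If $r_j\le2r_i$, we
  use~\eqref{eq:greenpoint}, \eqref{eq:ell}, and $r_j-r_i\le\delta_{ij}$ to get
  \[
    \abs{f_i-f_j}\le r_i\abs{e_i(x)-e_j(x)}+(r_j-r_i)\abs{e_j(x)}
    \le C\frac{h^2}{r_i^2}\,\ell\Bigl(\frac{\delta_{ij}}h\Bigr)
    \le C\eta^2\abs{y_i}^2\,\ell\Bigl(\frac{2d_{ij}}{\eta\abs{y_i}^2}\Bigr).
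  \]
  Another application of~\eqref{eq:ell} proves~\eqref{eq:f}.

  Now $r\,(z^\mu-z_h^\mu)(x)=\sum_j\nu_jf_j=f_1\sum_j\nu_j+\sum_{j\ge2}\nu_j(f_j-f_1)$. Hence
  \begin{equation}\label{eq:split}
    \abs{(z^\mu-z_h^\mu)(x)}\le C\frac{h^2}{r^3}
    \Bigl(\Bigl\lvert\sum_j\nu_j\Bigr\rvert\,\ell(1/\eta)+\sum_{j\ge2}\abs{\nu_j}\,\ell(d_{1j}/\eta)\Bigr).
  \end{equation}
  For $N=1$, this is the assertion. Since $\abs{\nu_j}\le C$, inequality~\eqref{eq:ell} allows us to
  move the factors in~\eqref{eq:split} into the argument of $\ell$, at the cost of a constant. For
  $N=2$, Lemma~\ref{lem:moments} then bounds the bracket by $C\ell(rm/\eta)$. For $N=3$, we number the
  points so that $d_{23}$ is the largest of the three distances. Then
  $\abs{\nu_j}d_{1j}^2\le\abs{\nu_j}d_{1j}d_{23}\le Crm$ for $j=2,3$. Using $\ell(t)\le1+\ell(t^2)$
  first, we bound the bracket by $C(1+\ell(rm/\eta^2))$.
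\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Upper Bounds for the Optimal Control Problem}\label{sec:upper}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let again $d\in\{2,3\}$, and let $\omega_N(h)$ be given by the last two rows of Table~\ref{tab}. We
first estimate the error that would occur if the discrete residual were exact, namely
\[
  D=p(z_h^\mu)-p(z^\mu)=p(z_h^\mu)-\bar q .
\]
Then we bound the effect of the residual error. If $\mu=0$, all controls vanish, so we assume
$\mu\ne0$.

\begin{lemma}\label{lem:D}
  We have $\norm D\le C\omega_N(h)$.
\end{lemma}
\begin{proof}
  Let $e=z^\mu-z_h^\mu$, so that $\abs D\le C\min(1,\abs e)$.

  \emph{The case $d=2$.} By~\eqref{eq:known}, $\norm D\le Ch\abs\mu$, which settles $N\ge2$. Let
  $N=1$. For a cell $K$, put $\gamma_K=-\frac1{2\pi}\ln(\dist(K,x_1)+h)$. Then
  $[g_1-\gamma_K]_K\le C$, and $[e_1]_K\le C$ by~\eqref{eq:known}. An inverse estimate gives
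  $\abs{g_{h,1}-\gamma_K}\le C$ on $K$. So $g_1$ and $g_{h,1}$ are both at least $c\lh$ on
  $B_{\sqrt h}(x_1)$. If $\abs\mu\lh$ exceeds a suitable constant, then $D=0$ on this ball,
  and~\eqref{eq:far} gives $\norm D\le Ch^{3/2}\lh$. Otherwise $\norm D\le Ch\abs\mu\le Ch/\lh$.

  \emph{The case $d=3$, $N\ge4$.} By~\eqref{eq:far},
  \begin{equation}\label{eq:crude}
    \norm D^2\le C\rho^3+C\sum_i\norm{e_i}^2_{L^2(\Om\setminus B_\rho(x_i))}
    \le C\bigl(\rho^3+h^4\lh^2\rho^{-3}\bigr),
  \end{equation}
  and we choose $\rho^3=h^2\lh$.

  In the remaining cases $d=3$, $N\le3$, the regions $\{r<\kappa h\}$ and $\{r>\rho_0/2\}$ contribute
  at most $Ch^3+Ch^4\lh^2$ to $\norm D^2$. It suffices to consider
  $\Om_*=\{\kappa h\le r\le\rho_0/2\}$, and we may enlarge $\kappa$. Where
  $\abs{z^\mu}>\alpha\max(-a,b)+\abs e$, both $p(z^\mu)$ and $p(z_h^\mu)$ equal the same bound. Hence,
  with a constant $C_1$,
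  \begin{equation}\label{eq:support}
    D(x)\ne0\quad\Longrightarrow\quad\abs{U(x)}\le C_1(1+\abs{e(x)}).
  \end{equation}

  \emph{One point.} Here $m=\abs U$, so Lemma~\ref{lem:key} gives
  $\abs e\le C\abs U(h/r)^2\ell(r/h)$. For large $\kappa$, this implies $C_1\abs e\le\abs U/2$ on
  $\Om_*$. By~\eqref{eq:support}, $\abs U\le2C_1$ at all points of $\Om_*$ where $D\ne0$. Therefore
  \[
    \int_{\Om_*}D^2\,dx\le C\int_h^\infty(h/r)^4\ell(r/h)^2r^2\,dr\le Ch^3 .
  \]

  For $N=2,3$, we cover each set $\Om_*\cap\{2^{-j-1}<r\le2^{-j}\}$ by at most $C$ balls $B$ as in
  Lemma~\ref{lem:sublevel}, with centers in this set. Let $r$ and $m$ now refer to the center of $B$,
  and let $s=r^3/h^2$. If $\abs e\le\varepsilon$ on $B\cap\Om_*$, then~\eqref{eq:support} and
  Lemma~\ref{lem:sublevel} give
  \begin{equation}\label{eq:ball}
    \int_{B\cap\Om_*}D^2\,dx\le Cr^3\min(1,\varepsilon^2)\,
    \min\Bigl(1,\frac{1+\varepsilon}m\Bigr)^{1/(N-1)} .
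  \end{equation}

  \emph{Two points.} By Lemmas~\ref{lem:sublevel} and~\ref{lem:key}, we can take
  $\varepsilon=C\ell(T)/s$ with $T=mr^2/h$. Since $\ell(T)\le\min(T,\sqrt T)$, we have
  \[
    \min(1,\varepsilon^2)(1+\varepsilon)\le2\min(\varepsilon,\varepsilon^2)\le CT\min(s^{-1},s^{-2}).
  \]
  The unknown quantity $m$ cancels in~\eqref{eq:ball}, and we are left with $C\min(hr^2,h^3/r)$. The
  sum over dyadic $r$ is dominated by $r\approx h^{2/3}$ and is at most $Ch^{7/3}$.

  \emph{Three points.} We can take $\varepsilon=CL/s$ with $L=1+\ell(T)$ and $T=ms$. For $s\le1$, the
  right-hand side of~\eqref{eq:ball} is at most $Cr^3=Ch^2s$. For $s\ge1$, we have
  $(1+\varepsilon)/m\le CLs/T$, so it is at most
  \[
    Ch^2s\,\frac{L^2}{s^2}\min\Bigl(1,\frac{Ls}T\Bigr)^{1/2}
    \le Ch^2s^{-1/2}L^{5/2}\min(1,T^{-1/2})\le Ch^2s^{-1/2}.
  \]
  The sum over dyadic $r$ is at most $Ch^2$.
\end{proof}

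For post-processing, we need to commute $p$ with $\pi_h$. The following lemma takes the place of the
assumption on the active set in~\cite{BMV,MR}.

\begin{lemma}\label{lem:Y}
  The function $Y=p(\pi_hz_h^\mu)-\pi_hp(z_h^\mu)$ satisfies $\norm Y_1\le C\abs\mu\lambda_h$.
\end{lemma}
\begin{proof}
  Write $z=z^\mu$. By~\eqref{eq:known}, it suffices to estimate $Y_0=p(\pi_hz)-\pi_hp(z)$. The
  Poincar\'e inequality gives $\int_K\abs{Y_0}\,dx\le Ch\int_K\abs{\nabla z}\,dx$. So the cells within
  distance $h$ of a point $x_i$ contribute at most $C\abs\mu h^2$.

  On any other cell $K$, let $l_K$ be the affine function with the same mean and mean gradient as $z$.
  Put
  \[
    t_K=h\abs{\nabla l_K}\le h[\nabla z]_K\le C\abs\mu/h,\qquad
    \beta_K=\norm{z-l_K}_{L^\infty(K)}\le Ch^2[\nabla^2z]_K .
  \]
  From $\abs{\nabla^2\Phi(x)}\le C\abs x^{-d}$ and the $H^2$ bound for $H$, we get
  $\sum_K\abs K\beta_K\le C\abs\mu h^2\lh$. The oscillation of $z$ on $K$ is at most $t_K+2\beta_K$,
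  so $\abs{Y_0}\le C(t_K+\beta_K)$ there. Hence the cells with $t_K\le\beta_K+\abs\mu h^2$ contribute
  at most $C\abs\mu h^2\lh$.

  The remaining cells fall into $O(\lh)$ classes of the form $t<t_K\le2t$. On such a cell, $Y_0=0$
  unless $z$ takes a value $\gamma\in\{-\alpha a,-\alpha b\}$ in $K$. In that case
  $\abs{z-\gamma}\le6t$ on $K$, and
  \[
    \int_K\abs{Y_0}\,dx\le C\abs K\,t_K\le\frac{Ch^2}t\int_K\abs{\nabla z}^2\,dx .
  \]
  By Lemma~\ref{lem:trunc}, each class contributes at most $C\abs\mu h^2$.
\end{proof}

\begin{lemma}\label{lem:reduction}
  We have
  \[
    \norm{\bar q_h^v-p(z_h^\mu)}+\norm{\bar q_h^p-p(z_h^\mu)}+\norm{\bar q_h^c-p(\pi_hz_h^\mu)}
    \le Ch^{4/3}\lh^{4/3}.
  \]
  If $d=3$ and $N=1$, the right-hand side can be replaced by
  $C\bigl(h^{5/3}\lh^{2/3}+h^{3/2}\abs\mu^{1/2}\bigr)$.
\end{lemma}
\begin{proof}
  By Lemma~\ref{lem:stab}, we have to estimate
  \begin{align*}
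    (F_v(\mu)-F(\mu))_i&=-(p(z_h^\mu),e_i)+(D,g_i),\\
    (F_c(\mu)-F(\mu))_i&=-(p(\pi_hz_h^\mu),e_i)+(\pi_hD,g_i)+(Y,g_i)
      +(\pi_h\bar q-\bar q,\,g_i-\pi_hg_i).
  \end{align*}
  The terms with $e_i$ are at most $C\lambda_h$. From $\abs{\nabla\Phi(x)}\le C\abs x^{1-d}$ and the
  bounds for $H$, we get $\norm{g_i-\pi_hg_i}\le Ch^{1/2}$. By Lemma~\ref{lem:trunc}, the last term is
  thus at most $Ch^{3/2}\abs\mu^{1/2}$. Each $v\in\{D,\pi_hD,Y\}$ is bounded and satisfies
  $\norm v_1\le C\lambda_h$. So~\eqref{eq:interp} gives $\abs{(v,g_i)}\le C\lambda_h^{2/3}$, which
  proves the first assertion.

  Let $d=3$ and $N=1$. By~\eqref{eq:interp} and Lemma~\ref{lem:D}, the terms with $D$ are at most
  $C\lambda_h^{1/3}h$. By~\eqref{eq:greenpoint}, $g_{h,1}\ge1/(8\pi r)-C$ for
  $\kappa'h\le r\le\rho_0/2$, if $\kappa'$ is large. Hence $p(z_h^\mu)$ equals one and the same bound
  on $\{\kappa'h\le r\le2c\abs\mu\}$ for small $c$, and $Y=0$ on $\{(\kappa'+1)h\le r\le c\abs\mu\}$.
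  Since $g_1\le C/r$, Lemma~\ref{lem:Y} gives
  $\abs{(Y,g_1)}\le Ch^2+C\abs\mu^{-1}\norm Y_1\le C\lambda_h$.
\end{proof}

\begin{theorem}\label{thm:upper}
  Let $d\in\{2,3\}$ and $N\ge1$, and let $\omega_N$ be as in Table~\ref{tab}. On every quasi-uniform
  family, the worst-case errors~\eqref{eq:E} satisfy, for $h\le h_0$,
  \[
    E_N^v(h)+E_N^p(h)\le C\omega_N(h),\qquad E_N^c(h)\le C\max\bigl(h,\omega_N(h)\bigr).
  \]
\end{theorem}
\begin{proof}
  In each case, the bound of Lemma~\ref{lem:reduction} is at most $C\omega_N(h)$. So the first estimate
  follows from Lemma~\ref{lem:D}, and the second then follows from Lemma~\ref{lem:median}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds for the Optimal Control Problem}\label{sec:lower}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

By Lemma~\ref{lem:residual}, we may prescribe the points and a residual $\mu$ with $\abs\mu\le t_0$.
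Points that an example does not use are placed arbitrarily and receive $\mu_i=0$. Below, $t>0$ is a
small number that does not depend on $h$, and $\ee_1,\dots,\ee_d$ are the coordinate vectors.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Arbitrary Quasi-Uniform Meshes}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{theorem}\label{thm:lower}
  Let $d\in\{2,3\}$ and $N\ge1$. On every quasi-uniform family, we have for $h\le h_0$
  \[
    \min\bigl(E_N^v(h),E_N^p(h)\bigr)\ge c\min\bigl(h,\omega_N(h)\bigr),\qquad E_N^c(h)\ge ch .
  \]
  In particular, Theorem~\ref{thm:upper} is sharp on every such family if $d=2$ or $N\le3$.
\end{theorem}
\begin{proof}
  For $E_N^c$, fix $x_1$ and a closed ball in $\Om\setminus\{x_1\}$ on which $\nabla g_1\ne0$. For
  $\mu_1=t$, we have $\bar q=-tg_1/\alpha$ on this ball. Hence
  $\norm{\bar q-\bar q_h^c}\ge\norm{\bar q-\pi_h\bar q}\ge ch$.

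  For $E_N^v$ and $E^p_N$, we construct data with $\norm D\ge c\min(h,\omega_N(h))$. In each example,
  the bound of Lemma~\ref{lem:reduction} is of higher order, so this proves the theorem.

  \emph{The cases $N=1$ or $d=2$.} Fix any $x_1\in\Om_0$. Take a cell that contains a point at
  distance $2h$ from $x_1$, and a ball $B=B_{c_0h}(y)$ in this cell. Then $h\le\abs{x-x_1}\le3h$ on
  $B$. Choose
  \[
    \begin{aligned}
      &\mu_1=th&&\text{if }d=3,\ N=1,\\
      &\mu_1=t/\lh&&\text{if }d=2,\ N=1,\\
      &\mu_1=-\mu_2=t,\quad x_2=2x_1-y&\quad&\text{if }d=2,\ N\ge2 .
    \end{aligned}
  \]
  In all three cases, $\abs{z^\mu}\le Ct$ on $B$ and $\abs{\nabla^2z^\mu(y)}\ge c\abs\mu h^{-d}$. In
  the last case, this uses $\nabla^2\Phi(y-x_2)=\frac14\nabla^2\Phi(y-x_1)$. By~\eqref{eq:known},
  $[z_h^\mu]_B\le Ct+C\abs\mu h^{2-d}\le Ct$. Since $z_h^\mu$ is affine on $B$, also
  $\abs{z_h^\mu}\le Ct$ there. For small $t$, no bound is active on $B$. Then
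  $\alpha D=z^\mu-z_h^\mu$ is harmonic in $B$ and has the Hessian $\nabla^2z^\mu$. The interior
  estimate for harmonic functions gives
  \[
    \norm D\ge ch^{2+d/2}\abs{\nabla^2z^\mu(y)}\ge c\abs\mu h^{2-d/2}\ge c\,\omega_N(h).
  \]

  Now let $d=3$ and $N\ge2$. Place the origin at the center of a ball of radius $c_0h$ in a cell
  $K\subset\Om_0$. Put $\delta=c_0h/2$ and $\rho=h^{2/3}$. For $\abs y\le\delta$ and
  $\rho/2\le\abs x\le3\rho$, we have, with $v=x-y$,
  \begin{equation}\label{eq:derivs}
    \partial_{y_3}G(x,y)=\frac{v_3}{4\pi\abs v^3}+O(1),\qquad
    \partial^2_{y_3}G(x,y)=\frac{3v_3^2-\abs v^2}{4\pi\abs v^5}+O(1).
  \end{equation}

  \emph{Two points.} We compare the configurations $(x_1,x_2)=(\delta\ee_3,0)$ and
  $(x_1,x_2)=(0,-\delta\ee_3)$, both with $\mu=(t,-t)$. We mark them by $+$ and $-$. Functions in
  $V_h$ are affine on $K$, so the two discrete adjoint states coincide: $z_h^+=z_h^-$. Let $\Sigma$ be
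  the set of all $x$ with $\abs{x\cdot\ee_3}<h$ whose distance from the axis $\R\ee_3$ lies between
  $\rho$ and $2\rho$. Then $\abs\Sigma=6\pi h^{7/3}$. On $\Sigma$, \eqref{eq:derivs} gives
  \[
    \abs{z^\pm}\le Ct\delta\,(h\rho^{-3}+1)\le Ct,\qquad
    \abs{z^+-z^-}=t\,\abs{G(\cdot,\delta\ee_3)-2G(\cdot,0)+G(\cdot,-\delta\ee_3)}
    \ge ct\,\frac{\delta^2}{\rho^3}\ge ct .
  \]
  For small $t$, we thus have $p(z^\pm)=-z^\pm/\alpha$ on $\Sigma$, and
  \[
    \norm{D^+}+\norm{D^-}\ge\norm{p(z^+)-p(z^-)}\ge c\abs\Sigma^{1/2}\ge ch^{7/6}.
  \]
  So one of the two configurations has the required error.

  \emph{Three or more points.} Take $(x_1,x_2,x_3)=(\delta\ee_3,0,-\delta\ee_3)$ with the residuals
  $t(1,-2,1)$. Then $z_h^\mu=0$. On the ball $B_{\rho/4}(\rho\ee_1)$, \eqref{eq:derivs} gives
  $\abs{z^\mu}\ge ct\delta^2\rho^{-3}\ge ct$. Hence $\abs D=\abs{p(z^\mu)}\ge c$ there, and
  $\norm D\ge c\rho^{3/2}=ch$.
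\end{proof}

\begin{remark}
  In the examples with $N=1$, the point $x_1$ is fixed and only the target varies. So even for a
  single fixed point, the estimates of order $h^2\lh^2$ in~\cite{BMV} are not uniform for
  $\abs\xi\le1$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Four Points on Kuhn Meshes}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $d=3$, with coordinates $x=(s_1,s_2,s_3)$. For $N\ge4$, the preceding theorems leave a gap between
$h$ and $h\lh^{1/2}$. We show that both ends occur. A \emph{Kuhn mesh} is obtained from a rectilinear
grid by cutting each brick into six tetrahedra, one for each monotone edge path from its lowest to its
highest corner. We consider two types of quasi-uniform families, each with a step size $k$ comparable
to $h$.
\begin{itemize}
  \item[(U)] In a fixed neighborhood of $\bar\Om_0$, the mesh is the Kuhn mesh of a cubic grid with
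    step $k$.
  \item[(T)] In a fixed neighborhood of a point of $\Om_0$, taken as the origin, the mesh is the Kuhn
    mesh of a grid with a node at the origin. The step in direction $s_1$ is $k$. For $j=2,3$, the
    step in direction $s_j$ is $k$ where $s_j<0$ and $2k$ where $s_j>0$.
\end{itemize}
Families of type (U) exist, for instance, if $\Om$ is a cube. Families of type (T) exist for all $\Om$
and $\Om_0$. Indeed, cut a small box $[-\epsilon,\epsilon]\times[-\epsilon,2\epsilon]^2\subset\Om$ by
the coordinate planes and take the Kuhn mesh of the eight bricks. Extend it to a triangulation of
$\Om$ by adding the vertices of $\Om$ one at a time and joining each to the boundary triangles visible
from it. Order all vertices by nondecreasing $s_1+s_2+s_3$. Freudenthal's regular subdivision of each
tetrahedron into $j^3$ pieces, see~\cite{Bey,EG}, then gives a conforming quasi-uniform family. It is
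of type (T) with $k=\epsilon/j$.

Let $\Gamma=\R\ee_1$ for type (T) and $\Gamma=\emptyset$ for type (U). For a node $n$ whose hat
function $\varphi_n$ is supported in the structured region, define the consistency error
\[
  \tau_n(v)=(\nabla(v-i_hv),\nabla\varphi_n).
\]
The next lemma exhibits a defect along the line $\Gamma$. A line defect is also the mechanism in
Kopteva's proof~\cite{Kopteva}, on a different mesh, that the logarithm in the three-dimensional
maximum norm estimate is necessary. For two dimensions, see~\cite{BLR,Haverkamp}. Here we need the
effect of the defect on harmonic functions, localized to a given scale.

\begin{lemma}\label{lem:tau}
  For $v\in C^3(\operatorname{supp}\varphi_n)$, we have
  \[
    \tau_n(v)=-\frac{k^3}{12}\,\mathbf 1_\Gamma(n)\,(\partial_2^2+\partial_3^2)v(n)
    +O\bigl(h^4\max\abs{\nabla^3v}\bigr).
  \]
  For type (U) and $v\in C^4(\operatorname{supp}\varphi_n)$, we have
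  $\tau_n(v)=O(h^5\max\abs{\nabla^4v})$.
\end{lemma}
\begin{proof}
  Let $k_j^\pm$ be the steps on the two sides of $n$ in direction $s_j$. Put
  $\bar k_j=(k_j^++k_j^-)/2$, $V=\bar k_1\bar k_2\bar k_3$, and
  \[
    \beta=\frac k{12}(k_2^+-k_2^-)(k_3^+-k_3^-)=\frac{k^3}{12}\,\mathbf 1_\Gamma(n).
  \]
  On a Kuhn tetrahedron, $\partial_jv_h$ is the difference quotient along its only edge parallel to
  $\ee_j$. Of the four such edges of a brick, the two that contain the lowest or the highest corner
  belong to two tetrahedra each, and the others to one. With the one-sided difference quotients
  $\partial_j^\pm$, this gives
  \[
    (\nabla i_hv,\nabla\varphi_n)=-\sum_{j=1}^3W_j\,(\partial_j^+v-\partial_j^-v)(n),
  \]
  where
  \[
    W_1=\frac{k_2^+k_3^++k_2^-k_3^-}3+\frac{k_2^+k_3^-+k_2^-k_3^+}6=\bar k_2\bar k_3+\frac\beta k .
  \]
  Since $k_1^+=k_1^-=k$, the analogous formulas give $W_2=\bar k_1\bar k_3$ and
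  $W_3=\bar k_1\bar k_2$. For quadratic $v$, it follows that
  $(\nabla i_hv,\nabla\varphi_n)=-V\Delta v-\beta\,\partial_1^2v$.

  The node $n$ belongs to six tetrahedra in each of the two bricks of which it is the lowest or highest
  corner, and to two tetrahedra in each of the other six. Hence
  \[
    \int_\Om\varphi_n\,dx=\frac{8V}{12}+\frac k6\,(k_2^+k_3^++k_2^-k_3^-)=V+\beta .
  \]
  For quadratic $v$, we conclude that
  $\tau_n(v)=-(V+\beta)\Delta v+V\Delta v+\beta\,\partial_1^2v=-\beta(\partial_2^2+\partial_3^2)v$.
  Taylor expansion at $n$ proves the first assertion. For type (U), the mesh is symmetric under point
  reflection at $n$. Then $\tau_n$ also vanishes on homogeneous cubics in $x-n$, which proves the
  second.
\end{proof}

Let $\chi\ge0$ be a smooth radial function with integral one and support in the unit ball, and put
$\chi_\rho=\rho^{-3}\chi(\cdot/\rho)$. For $\delta\ge2h$, let $\psi=\Phi*(\chi_h-\chi_\delta)$. By the
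mean value property, $\psi(x)=0$ for $\abs x\ge\delta$. Moreover,
\begin{equation}\label{eq:psi}
  \abs{\nabla^j\psi(x)}\le C(\abs x+h)^{-1-j}\quad(0\le j\le3),\qquad
  \psi(x)=\frac1{4\pi\abs x}+O(\delta^{-1})\quad\text{for }h\le\abs x\le\delta .
\end{equation}
In particular, the sum over all nodes satisfies $\sum_n\abs{\psi(n-y)}\le C\delta^2h^{-3}$ for every
$y$.

\begin{lemma}\label{lem:expansion}
  In the situation of Section~\ref{sec:aux}, let $B_R$ lie in the structured region of a mesh of type
  (U) or (T). If $\delta\ge2h$ and $\bar B_{2\delta}(y)\subset B_{R/2}(y_0)$, then
  \[
    e(y)=(e,\chi_\delta(\cdot-y))-\sum_n\psi(n-y)\,\tau_n(w)+O(A).
  \]
\end{lemma}
\begin{proof}
  We write $\psi$, $\chi_h$, $\chi_\delta$ for their translates by $y$. By~\eqref{eq:galerkin},
  \[
    (e,\chi_h-\chi_\delta)=(\nabla e,\nabla\psi)=(\nabla e,\nabla(\psi-i_h\psi)).
  \]
  We insert $e=(w-i_hw)+\sum_ne(n)\varphi_n$. Since $\sum_n\tau_n(\psi)=0$, this yields
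  \[
    (e,\chi_h-\chi_\delta)=(w-i_hw,\chi_h-\chi_\delta)-\sum_n\psi(n)\tau_n(w)
    +\sum_n\bigl(e(n)-e(y)\bigr)\tau_n(\psi).
  \]
  Only nodes in $\bar B_{2\delta}(y)$ contribute. The first term on the right is $O(h^2M)$, and
  $(e,\chi_h)=e(y)+O(A)$ by~\eqref{eq:diff}. Let $j_n=1+\abs{n-y}/h$. By~\eqref{eq:diff},
  Lemma~\ref{lem:tau}, and~\eqref{eq:psi}, the last sum is bounded by
  \[
    CA\sum_n\ell(j_n)j_n^{-4}+CA\sum_{n\in\Gamma}\ell(j_n)j_n^{-3}\le CA .\qedhere
  \]
\end{proof}

\begin{theorem}\label{thm:log}
  Let $d=3$ and $N\ge4$, and let $E_N$ be any of $E_N^v$, $E_N^c$, $E_N^p$. For $h\le h_0$, we have
  \begin{enumerate}[(i)]
    \item $ch\lh^{1/2}\le E_N(h)\le Ch\lh^{1/2}$ on families of type (T),
    \item $ch\le E_N(h)\le Ch$ on families of type (U).
  \end{enumerate}
\end{theorem}
\begin{proof}
  (i) By Theorem~\ref{thm:upper}, only the lower bound is needed. Let
  \[
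    \rho=(h^2\lh)^{1/3},\qquad\delta=h^{9/10},\qquad x_i=2(i-1)\delta\ee_2\quad(i=1,\dots,4),
  \]
  with the residuals $t(1,-3,3,-1)$. Let $B=B_{\rho/4}(2\rho\ee_1)$. Since $z^\mu(x)$ is a third
  difference of $G(x,\cdot)$, we have
  \begin{equation}\label{eq:small}
    \abs{z^\mu}\le C\delta^3\rho^{-4}\le Ch^{1/30}\qquad\text{on }B .
  \end{equation}
  We show that $z_h^\mu$ is nevertheless of order one on $B$.

  Let $f\in L^2(B)$, $w=Sf$, and $e=Sf-S_hf$. By~\eqref{eq:dual}, Lemma~\ref{lem:expansion} applies on
  $B_{\rho/2}(0)$ at each of the four points, with $M=C\rho^{-3/2}\norm f$, $A\le Ch^2M$, and
  $\abs{\nabla^3w}\le CM/\rho$. Since $w$ is harmonic there, Lemma~\ref{lem:tau} gives
  \[
    \sum_n\psi(n-x_i)\tau_n(w)=\frac{k^3}{12}\sum_{n\in\Gamma}\psi(n-x_i)\,\partial_1^2w(n)
    +O(h\delta^2M/\rho).
  \]
  The remainder is $O(h^2M)$ because $\delta^2\le h\rho$. For $i=2,3,4$, the sum over $\Gamma$
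  vanishes, since $\dist(x_i,\Gamma)\ge2\delta$. For $i=1$, we use
  $\partial_1^2w(n)=\partial_1^2w(0)+O(M\abs n/\rho)$ and~\eqref{eq:psi} to find
  \[
    k\sum_{n\in\Gamma}\psi(n)\,\partial_1^2w(n)=\frac{\ln(\delta/h)}{2\pi}\,\partial_1^2w(0)+O(M).
  \]
  By~\eqref{eq:bmo}, each average $(e,\chi_\delta(\cdot-x_i))$ differs by $O(A)$ from the mean of $e$
  over $B_{8\delta}(0)$. This mean drops out because $\sum_i\mu_i=0$. With $\ln(\delta/h)=\lh/10$, we
  arrive at
  \[
    (z^\mu-z_h^\mu,f)=\sum_i\mu_ie(x_i)
    =-\frac{tk^2\lh}{240\pi}\,\partial_1^2w(0)+O\bigl(h^2\rho^{-3/2}\norm f\bigr).
  \]
  The main term equals $-(Z,f)$, where
  \[
    Z(x)=\frac{tk^2\lh}{240\pi}\,\partial_{y_1}^2G(x,0)
    =\frac{tk^2\lh}{240\pi}\Bigl(\frac{3s_1^2-\abs x^2}{4\pi\abs x^5}+O(1)\Bigr)\ge c
    \qquad\text{on }B .
  \]
  Since $f\in L^2(B)$ is arbitrary, we conclude with~\eqref{eq:small} that
  \[
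    [z_h^\mu-Z]_B\le Ch^2\rho^{-3}+Ch^{1/30}\le C/\lh .
  \]
  On $B$, we have $p(Z)\le-c$, while $\bar q=p(z^\mu)$ tends to zero uniformly. Therefore
  $\norm D\ge c\abs B^{1/2}\ge ch\lh^{1/2}$.

  Let $B'$ be the union of the cells contained in $B$, so that $\abs{B'}\ge\abs B/2$. On $B'$ we have
  $\pi_hZ\ge c$, and $[\pi_hz_h^\mu-\pi_hZ]_{B'}\le C/\lh$. In the same way, this gives
  $\norm{p(\pi_hz_h^\mu)-\bar q}\ge ch\lh^{1/2}$. Lemma~\ref{lem:reduction} now yields the lower bound
  for all three discretizations.

  (ii) By Theorem~\ref{thm:lower}, only the upper bound is needed. Let $\rho=h^{2/3}$, and let $f$
  vanish on $B_\rho(x_i)$. We apply Lemma~\ref{lem:expansion} to $w=Sf$, $w_h=S_hf$ with $y=y_0=x_i$,
  $R=\rho/2$, and $\delta=\rho/10$. By~\eqref{eq:dual} and the second part of Lemma~\ref{lem:tau},
  \[
    \abs{(e_i,f)}\le CA+C\,\frac{\delta^2}{h^3}\,h^5\rho^{-7/2}\norm f\le Ch^2\rho^{-3/2}\norm f .
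  \]
  So~\eqref{eq:far} holds for this $\rho$ without the logarithm, and the first inequality
  in~\eqref{eq:crude} gives $\norm D\le Ch$. Lemmas~\ref{lem:reduction} and~\ref{lem:median} complete
  the proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
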